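# The Communication Cost of Robust Confidence Intervals in Distributed High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many bits must be exchanged to infer one coefficient of an $s$-sparse, $p$-dimensional linear model when $m$ machines hold $n$ observations each. The design covariance is unknown, its inverse may be dense, and the noise need not have a mean. For $s$ up to about $\sqrt n$ and $p\ge n\vee s^3m$, the minimax error over all interactive protocols with $T\gtrsim m\log p$ bits is

$$\frac1{\sqrt{mn}}+\frac1n\min\Big\{s,\ \sqrt{\frac{sp}{T}},\ \frac{\sqrt s\,p}{T}\Big\}.$$

Two numbers per machine give a full-sample confidence interval when $m\ll n/(s\log p)^2$. This threshold is sharp, including the logarithm. Beyond it the cost jumps to about $p\min\{sm/n,\sqrt{sm/n}\}$ bits, which is still far below the $mp$ bits of gradient-exchanging methods. The optimal protocol subsamples the coordinates of a divide-and-conquer estimator at several precisions, and it keeps the efficiency of composite quantile regression. The lower bound rests on a new theorem on counting planted columns under arbitrary interaction.

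## 1 Introduction

We study the sparse linear model

$$Y_i=X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries and the noise is independent of the covariates. The $N=mn$ independent observations are stored on $m$ machines, $n$ on each. The goal is a confidence interval for $\beta_1^*$.

Zhao, Kolar and Liu (2014) proposed averaging de-biased composite quantile estimators across machines. They showed that the average has the asymptotic power of the full-sample test, without any moment condition on the noise, provided $m=o(N^{1/3}/(s\log^{5/3}(p\vee N)))$. They called this a free lunch. For the square loss and noise with four moments, Battey et al. (2018) obtained the condition $m=o(\sqrt N/(s\log p))$. Multi-round methods allow more machines, but they collect a $p$-dimensional gradient from each one (Wang et al., 2017; Jordan et al., 2019; Chen et al., 2020; Zhang et al., 2026).

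These results do not say where the free lunch must end, or what a full-sample interval costs afterwards. We answer both questions for all protocols, whatever their number of rounds. Up to logarithmic factors, the answer is as follows.

| Number of machines | Total bits for an interval of length $N^{-1/2}$ |
|---|---|
| $m\ll n/s^2$ | $m$ suffice, in one round |
| $n/s^2\ll m\le n/s$ | $p\,sm/n$, necessary and sufficient |
| $m\ge n/s$ | $p\sqrt{sm/n}$, necessary and sufficient |

The cost is discontinuous: at the first threshold it jumps from $m$ to $p/s$, although the target is a single number. On the other hand, inference remains much cheaper than one exchange of gradients. In the middle row, the whole network transmits less than one $p$-dimensional vector. When $m=n$ and $s=n^{1/4}$, the cost is $pn^{1/8}$ rather than $pn$.

The saving comes from the form of the bias. After de-biasing, the bias is a linear functional of the error of the first-stage estimator. We therefore do not need a first stage that is accurate, only one that is accurate on average. Measuring a coefficient to precision $\delta$ takes about $1/(n\delta^2)$ machines, so $kp$ numbers pay for a fraction $kn\delta^2$ of the coordinates. Inverse-probability weighting then produces centered errors of variance $1/(kn)$, whatever $\delta$ is. Summed over the support, these errors grow like $\sqrt s$ instead of $s$.

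The lower bound must show that no protocol does better than such sampling. The usual information inequalities bound the effect of one hidden covariate. Adding those effects by the triangle inequality misses the rate by a factor $\sqrt s$. We remove this loss by showing that the hidden covariates act on the transcript almost independently.

**Other work on distributed inference.** Lee et al. (2017) analyzed averaging for estimation of the whole vector. Communication lower bounds for vector estimation are due to Zhang et al. (2013), Braverman et al. (2016) and Han et al. (2018). Our Lemma 5.2 is an inequality of their type. Sublinear communication is known for prediction (Acharya et al., 2019) and for support recovery with strong signals (Fonseca and Nadler, 2023). Our hard regression instances follow the centralized lower bound of Cai and Guo (2017). The closest relatives of our counting theorem are the gap-majority bounds of Woodruff and Zhang (2012) and Sawettamalya and Yu (2026), which concern other input distributions. We borrow multilevel randomization from Rhee and Glynn (2015), and subsampling by magnitude from Indyk and Woodruff (2005). Decorrelating a posterior by revealing random coordinates is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012).

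**Organization of this paper.** Section 2 describes the protocols and Section 3 states the main results. Section 4 supplies the first-stage estimators, and Section 5 states the counting theorem. The main proofs are in Section 6, and Section 7 concludes. The appendices prove the supporting results.

**Notations.** We write $L=\log p$, $\Sigma=\mathbb E XX^\top$, $\Omega=\Sigma^{-1}$ and $\mathcal T=\operatorname{supp}(\beta^*)$. The noise has density $f$ and distribution function $F$. Limits are taken as $n\to\infty$, with $m,p,s,T$ depending on $n$, and are uniform over the model class. We assume $s\ge2$ and $p\ge n\vee m$ in all regression statements. The constants $c,C$ may depend on $C_0$ and $\eta$ below. "With high probability" (w.h.p.) means with probability at least $1-p^{-5}$.

## 2 Method

### 2.1 Background on De-biasing with Rank Scores

With many equally spaced levels, the composite quantile score approaches a multiple of the Wilcoxon score $2F(\epsilon)-1$. The corresponding full-sample variance is

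$$V_*=\frac{\Omega_{11}}{12(\int f^2)^2}$$

(Zou and Yuan, 2008). Its efficiency relative to least squares is at least $0.864$ (Hodges and Lehmann, 1956).

We obtain this score from smoothed signs of pairwise differences, as in Zhou et al. (2024). Fix a small tolerance $\eta>0$. Let $\psi(t)=2\Phi(t/\eta)-1$ and $\theta=\mathbb E\psi'(\epsilon-\epsilon')$, where $\epsilon'$ is an independent copy of $\epsilon$. For two observations with differences $(\tilde X,\tilde Y)$, define

$$H(a,b,\mu,\vartheta)=\tfrac12\,\mu^\top\tilde X\,\Big\{\vartheta^{-1}\psi(\tilde Y-\tilde X^\top a)-\tilde X^\top(b-a)\Big\}.\tag{2.1}$$

If $\Sigma\mu\approx e_j$ and $\vartheta\approx\theta$, then $b_j$ plus an average of $H$ is a de-biased estimate of $\beta_j^*$. The usual one-step estimator has $a=b$. We separate them so that a randomized vector $b$ enters only linearly.

### 2.2 The Scalar Protocol

Each machine reserves $n'=\lceil(1-\eta)n\rceil$ observations and cuts the rest into five equal parts. From the first three parts, machine $\ell$ computes a pilot $a_\ell$, vectors $\mu_{\ell1},\dots,\mu_{\ell p}$ and a slope estimate $\theta_\ell$. These are defined in Section 4 and need no communication.

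**Final step.** Given $(a,b,\mu,\vartheta)$, machine $\ell$ averages $H$ over all pairs of its reserved observations to obtain $U_\ell$. With $\hat e_i=Y_i-X_i^\top a$, it posts the two numbers

$$\hat\beta_{1,\ell}=b_1+U_\ell,\qquad \hat v_\ell=\frac1{n'\vartheta^2}\sum_i(\mu^\top X_i)^2\Big\{\frac1{n'-1}\sum_{i'\ne i}\psi(\hat e_i-\hat e_{i'})\Big\}^2 .$$

The output is $\hat\beta_1=m^{-1}\sum_\ell\hat\beta_{1,\ell}$ and $\hat\sigma^2=(m^2n')^{-1}\sum_\ell\hat v_\ell$.

The *scalar protocol* consists of this step alone, with $(a,b,\mu,\vartheta)=(a_\ell,a_\ell,\mu_{\ell1},\theta_\ell)$.

### 2.3 A Multilevel Subsampled Protocol

Choose a budget parameter $k\in[1/s,m]$ and put $k_+=k\vee1$. Let $t_0\le J$ be the largest integers with $4^{t_0}\le k_+$ and $4^J\le m\wedge sk$. For a large constant $C_1$, set

$$q_t=\min\{1,k4^{-t}\},\qquad \delta_t=C_1L\,2^{-t}/\sqrt n .$$

Each machine divides its fourth part into $J+1$ equal batches of disjoint pairs. At level $t$, given $(a,b)$, each machine $\ell\le4^t$ can compute

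$$D^{(t)}_{\ell j}=b_j+\text{average of }H(a,b,\mu_{\ell j},\theta_\ell)\text{ over batch }t .$$

Let $\hat\beta^{(t)}_j$ be the mean of these $4^t$ numbers, replaced by zero if its absolute value is at most $\delta_t$. This defines a vector $\hat\beta^{(t)}$, but only some of its entries are transmitted.

- **Level 0.** Machine 1 uses $a=b=a_1$ and posts the nonzero entries of $b^{(0)}=\hat\beta^{(0)}$.
- **Levels $t=1,\dots,J$.** Use $a=b^{((t-1)\wedge t_0)}$ and $b=b^{(t-1)}$. Public coins select a set $A_t$ that contains each coordinate independently with probability $q_t$. For $j\in A_t$, the machines post their values of $D^{(t)}_{\ell j}$ and $D^{(t-1)}_{\ell j}$. Everyone updates
$$b^{(t)}_j=b^{(t-1)}_j+q_t^{-1}\mathbb 1\{j\in A_t\}\big(\hat\beta_j^{(t)}-\hat\beta_j^{(t-1)}\big).\tag{2.2}$$
- **Final step.** Use $a=b^{(t_0)}$ and $b=b^{(J)}$. If $k<2$, machine $\ell$ uses $(\mu_{\ell1},\theta_\ell)$. Otherwise all machines use a common $(\mu,\vartheta)$, computed as in Section 4 from the pooled second and fifth parts of $\lfloor k\rfloor$ machines.

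Posted numbers are clipped to $[-p^{10},p^{10}]$ and rounded to multiples of $p^{-10}$, so each costs $O(L)$ bits. A protocol stops if it would exceed its budget. Both protocols run in polynomial time, and the multilevel one uses $O(\log N)$ rounds.

## 3 Inference Results

**Assumption 3.1.** For a known constant $C_0\ge10$:

1. $\mathbb EX=0$, $\mathbb Ee^{u^\top X}\le e^{C_0\|u\|_2^2/2}$ for all $u$, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.
2. The density $f$ is bounded by $C_0$, is $C_0$-Lipschitz, and satisfies $\int f^2\ge1/C_0$.
3. $\|\beta^*\|_0\le s$ and $\|\beta^*\|_\infty\le p$.

No symmetry or moment of the noise is assumed, and $\Omega$ may be dense. The bound on $\|\beta^*\|_\infty$ only makes a finite encoding possible.

We use the blackboard model. Machines write bits on a public board. The board and the public coins determine who writes next, and each bit may also depend on the writer's data and private coins. The output is a function of the board and the public coins.

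Let $\mathfrak R(T)$ be the infimum of those $r$ for which some protocol with at most $T$ bits satisfies $\mathbb P(|\hat\beta_1-\beta_1^*|\le r)\ge0.9$ under every law in Assumption 3.1. By Markov's inequality, every $T$-bit interval with uniform 95% coverage has worst-case expected length at least $\mathfrak R(T)/10$. Define

$$B(T)=\frac1n\min\Big\{s,\ \sqrt{\frac{sp}T},\ \frac{\sqrt s\,p}T\Big\}.$$

### 3.1 Asymptotic Properties of the Protocols

**Theorem 3.2.** Let Assumption 3.1 hold, and fix $\eta\le1/(2C_0^2)$. In both cases below, $\hat\beta_1-\beta_1^*=Z+W$ with $Z/\hat\sigma\rightsquigarrow N(0,1)$. With probability tending to one,

$$c\le N\hat\sigma^2\le(1+C'\eta)V_*,$$

where $C'$ depends only on $C_0$, and $W$ obeys the following bound.

(i) If $sL\le\sqrt n$, the scalar protocol uses $O(mL)$ bits and $|W|\le CsL/n$.

(ii) If $sL^4\le\sqrt n$ and $T\ge CmL$, one of the two protocols uses at most $T$ bits and
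$$|W|\le CL^{11/2}B(T)+o(N^{-1/2}).$$

### 3.2 The Minimax Rate

**Theorem 3.3.** Suppose $sL^4\le\sqrt n$ and $p\ge s^3m$. For all large $n$ and all $T\ge CmL$,

$$c\Big(\frac1{\sqrt N}+\frac{B(T)}L\Big)\le\mathfrak R(T)\le C\Big(\frac1{\sqrt N}+L^{11/2}B(T)\Big).$$

The lower bound holds for every $T\ge1$, and already for Gaussian design and Gaussian noise.

The sparsity range contains, up to logarithms, the range $s\le n^{1/3}$ of Zhao, Kolar and Liu (2014). In that range, $p\ge N$ implies the condition on $p$.

**Corollary 3.4.** Under the conditions of Theorem 3.3, let $T_*=p\min\{sm/n,\sqrt{sm/n}\}$.

(i) With $L^{12}T_*$ bits, the coverage of $\hat\beta_1\pm z\hat\sigma$ tends uniformly to $2\Phi(z)-1$. With probability tending to one, its length is at most $2z\sqrt{(1+C'\eta)V_*/N}$.

(ii) If $ms^2/(nL^2)\to\infty$, then $\mathfrak R(T)=O(N^{-1/2})$ requires $T\gtrsim T_*/L^2$.

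### 3.3 The Limit of the Free Lunch

For small budgets there is no logarithmic gap.

**Theorem 3.5.** Fix $\nu\in(0,1)$. If $sL\le\sqrt n$ and $CmL\le T\le p^{1-\nu}/s^2$, then

$$\mathfrak R(T)\asymp\frac1{\sqrt N}+\frac{s\log p}n,$$

with constants that may depend on $\nu$.

Thus the condition $m=o(\sqrt N/(s\log p))$ of Battey et al. (2018) remains sufficient without moments, by Theorem 3.2(i). Within this range of budgets, no aggregation rule and no amount of interaction can improve its order.

## 4 Choices of the First-Stage Estimators

In this section Assumption 3.1 holds and $sL\le\sqrt n$. When data from several machines are pooled, we also assume $L^4\le\sqrt n$. The proofs are in Appendix A.

### 4.1 The Pilot and the Slope

The pilot $a_\ell$ minimizes the average of $|\tilde Y-\tilde X^\top a|$ over disjoint pairs, plus $C_2\sqrt{L/n}\,\|a\|_1$ for a large constant $C_2$. The next bound is of a standard type (Belloni and Chernozhukov, 2011).

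**Proposition 4.1.** W.h.p., $\|a_\ell-\beta^*\|_1\le Cs\sqrt{L/n}$ and $\|a_\ell-\beta^*\|_2^2\le CsL/n$.

The slope estimate at a point $a$ is the average $\vartheta$ of $\psi'(\tilde Y-\tilde X^\top a)$ over $n_1$ disjoint pairs independent of $a$. The local estimate $\theta_\ell$ uses $a=a_\ell$, and the pooled one uses $a=b^{(t_0)}$.

**Proposition 4.2.** W.h.p., $|\vartheta-\theta|\le C(\sqrt{L/n_1}+\|a-\beta^*\|_2^2)$.

### 4.2 Inverting the Covariance without Sparsity

The program of Javanmard and Montanari (2014) approximately inverts a sample covariance. We need a guarantee for the population covariance, and a construction that can be distributed.

**Proposition 4.3.** Fix $j$. From $n_1$ observations, forming the second parts of one or more machines, one can compute $\mu$ such that w.h.p.

$$\|\Sigma\mu-e_j\|_\infty\le C\sqrt{L/n_1},\qquad \mu^\top\Sigma\mu\le\Omega_{jj}+\eta .$$

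The data are accessed only through $O(\log n_1)$ products of a batch covariance matrix with a vector.

## 5 Counting Planted Columns under Arbitrary Interaction

There are $m$ players, $d$ columns and an unknown set $S\subset\{1,\dots,d\}$ with indicator vector $\xi$. Player $\ell$ holds $Z_{\ell1},\dots,Z_{\ell d}$. Given the public coins, all entries are independent and $Z_{\ell j}\sim Q_\ell^{\xi_j}$. The laws $Q_\ell^0,Q_\ell^1$ may depend on the public coins, and satisfy

$$e^{-\alpha}\le \Lambda_\ell:=dQ_\ell^1/dQ_\ell^0\le e^\alpha .$$

Constants in this section and its proofs are universal.

**Theorem 5.1.** There are $c_0,c\in(0,1)$ with the following property. Let $s\ge1$, $d\ge s^3m$, $\alpha\le1$ and $\varepsilon:=\alpha^2T/d\le c_0$. Suppose a $T$-bit protocol estimates $|S|$ within $u$, with probability at least $0.8$, whenever $|S|\le s$. Then

$$u\ge c\min\{s,\sqrt{s/\varepsilon}\}.$$

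This is the error made by inspecting a random fraction $\varepsilon$ of the columns and rescaling the count.

The proof uses two lemmas. Let $\Pi$ denote the transcript together with the public coins. For a set $R$ disjoint from $S$, let $O=(\Pi,(Z_{\ell j})_{\ell\le m,\,j\in R})$, and let $P_S$ be its law. For $j\notin R$ define

$$r_j(S)=\frac{dP_{S\triangle\{j\}}}{dP_S}(O),\qquad \phi_j(S)=\frac{2r_j(S)}{1+r_j(S)}\in(0,2).$$

For $j\notin S$, write $\nabla_jG=G(S\cup\{j\},O)-G(S,O)$. The first lemma bounds the effect of one column.

**Lemma 5.2.** For every $\alpha>0$ and all disjoint $S,R$,
$$\sum_{j\notin S\cup R}\mathbb E_S(\sqrt{r_j}-1)^2\le2\alpha^2e^{3\alpha}T .$$

The second bounds the interaction of two columns while further columns are revealed.

**Lemma 5.3.** Let $\alpha\le1$. Fix $S$, any column $i$, and distinct columns $j_1,\dots,j_{t_*}\notin S\cup\{i\}$. Let a superscript $t$ indicate that $R=\{j_1,\dots,j_t\}$. Then
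$$\sum_{t=0}^{t_*-1}\mathbb E_S\big(\nabla_{j_{t+1}}\phi_i^t\big)^2\le Cm\,\mathbb E_S\Big(\sqrt{r_i^{t_*}}-1\Big)^2 .$$

Both are proved in Appendix B.

## 6 Proof of Main Results

### 6.1 Proof of Theorem 3.2

We take a union bound over $O(p^2L)$ events that each hold w.h.p. Every error tolerance below and in Appendix A exceeds $p^{-4}$, so rounding only changes constants. Clipping is inactive with probability tending to one. We ignore both.

The density $g$ of $\epsilon-\epsilon'$ is even and $C_0$-Lipschitz, with $g(0)=\int f^2$. Put $\bar\psi(e)=\mathbb E\psi(e-\epsilon')$. For a standard normal $\zeta$, we have $\theta=2\mathbb Eg(\eta\zeta)$ and $\bar\psi(e)=2\mathbb EF(e+\eta\zeta)-1$. Hence

$$\Big|\theta-2\int f^2\Big|\le2C_0\eta,\qquad \|\bar\psi-(2F-1)\|_\infty\le2C_0\eta.\tag{6.1}$$

In particular, $\theta\ge1/C_0$.

**One de-biasing step.** Suppose $\|\mu\|_2\le C$, $\|b-a\|_2\le1$, and both $|\vartheta-\theta|$ and $\|a-\beta^*\|_2^2$ are at most $\gamma\le\theta/2$. Then $H$ has bounded sub-exponential norm. The function $t\mapsto\mathbb E\psi(\epsilon-\epsilon'+t)$ is odd with bounded third derivative, so it equals $\theta t+O(|t|^3)$. Since $\mathbb E\tilde X\tilde X^\top=2\Sigma$,

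$$\mathbb EH=\mu^\top\Sigma\big\{(\theta/\vartheta)(\beta^*-a)-(b-a)\big\}+O(\|a-\beta^*\|_2^3).$$

Therefore

$$|b_j+\mathbb EH-\beta_j^*|\le\big|(\Sigma\mu-e_j)^\top(b-\beta^*)\big|+C\gamma\|a-\beta^*\|_2.\tag{6.2}$$

By Section 4, the local quantities satisfy these conditions, and $\|\Sigma\mu_{\ell j}-e_j\|_\infty\le\gamma$, with $\gamma=C\sqrt{L/n}$. For $a=b=a_\ell$, the right side of (6.2) is at most $CsL/n$.

**The multilevel recursion.** Now let $sL^4\le\sqrt n$, and put $\rho=\delta_0\sqrt{s/k}$. The definitions of $t_0$ and $J$ give

$$\rho\le s\delta_J\le2\rho+2s\delta_0/\sqrt m,\qquad \sqrt s\,\delta_{t_0}\le2\rho,\qquad sq_t\ge1,\qquad J\le L.\tag{6.3}$$

We prove by induction on $t\le J$ that

$$\operatorname{supp}(\hat\beta^{(t)})\subset\mathcal T,\qquad\|\hat\beta^{(t)}-\beta^*\|_\infty\le2\delta_t.\tag{6.4}$$

It suffices that, for each $j$, the mean of the $D^{(t)}_{\ell j}$ is within $\delta_t$ of $\beta_j^*$. Given the local quantities and the earlier levels, this mean involves at least $c4^tn/L$ independent terms. When $\|b-a\|_2\le1$, Bernstein's inequality puts it within $\delta_t/2$ of its conditional expectation w.h.p., provided $C_1$ is large. It remains to bound the bias by $\delta_t/2$. At level 0 the bias is at most $CsL/n=o(\delta_0)$.

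Suppose (6.4) holds through level $t$. By (2.2),

$$b^{(t)}=\hat\beta^{(t)}+\sum_{t_0<u\le t}\Xi_u,\qquad \Xi_{uj}=\Big(\frac{\mathbb 1\{j\in A_u\}}{q_u}-1\Big)\big(\hat\beta^{(u)}_j-\hat\beta^{(u-1)}_j\big).$$

Condition on the data and on $A_1,\dots,A_{u-1}$. The entries of $\Xi_u$ are then independent, centered and zero outside $\mathcal T$. Their variances sum to at most $36s\delta_u^2/q_u=36\rho^2$, and each is bounded by $6\delta_u/q_u\le6\rho$. For any vector $v$ determined by the data alone, Bernstein's inequality gives $|v^\top\Xi_u|\le CL\rho\|v\|_\infty$ w.h.p. Summing over $u$,

$$|v^\top(b^{(t)}-\beta^*)|\le(2s\delta_t+CL^2\rho)\|v\|_\infty.\tag{6.5}$$

Also $|A_u\cap\mathcal T|\le CLsq_u$ w.h.p., so $\|\Xi_u\|_1\le CLs\delta_u$ and

$$\|b^{(t)}-\beta^*\|_1\le CLs\delta_0=o(1).\tag{6.6}$$

The next level uses $a=b^{(t\wedge t_0)}=\hat\beta^{(t\wedge t_0)}$. By (6.3) and (6.4), $\|a-\beta^*\|_2\le4s\delta_t$ and $\|a-\beta^*\|_2^2\le4s\delta_0^2\le\gamma$. By (6.6), $\|b^{(t)}-a\|_2\le1$. Apply (6.2) and (6.5) with $v=\Sigma\mu_{\ell j}-e_j$. The bias at level $t+1$ is at most

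$$C\gamma L^2s\delta_t\le CsL^{5/2}n^{-1/2}\delta_t=o(\delta_{t+1}).$$

This completes the induction. The bounds (6.5) and (6.6) then also hold at $t=J$.

**The bias of the final step.** Here $\|a-\beta^*\|_2^2\le CsL^2/(nk_+)$. By Propositions 4.2 and 4.3, we may replace $\gamma$ by $\gamma_*=C\sqrt{L/(nk_+)}$. The vector $\mu$ does not depend on the sets $A_u$. Hence (6.2), (6.3) and (6.5) bound the bias by

$$C\gamma_*\Big(L^2\rho+\frac{s\delta_0}{\sqrt m}\Big)\le\frac{CL^{7/2}\sqrt s}{n\sqrt{kk_+}}+o(N^{-1/2}).\tag{6.7}$$

**The communication.** Level 0 posts at most $s\le pk$ entries. W.h.p. $|A_t|\le2pq_t$, so each later level posts at most $4pk$ numbers. The pooled $(\mu,\vartheta)$ takes $O(pkL)$ numbers. The total is $O(mL+pkL^2)$ bits.

Take $k=\min\{m,T/(CpL^2)\}$. There are three cases.

- If $k=m$, then (6.7) is $o(N^{-1/2})$.
- If $1/s\le k<m$, the first term of (6.7) is at most $CL^{11/2}B(T)$.
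- If $k<1/s$, use the scalar protocol. Here $B(T)\ge cs/(nL^2)$, so its bias is at most $CL^3B(T)$.

**The normal term.** Condition on everything except the reserved samples. Let $W$ be the conditional bias of $\hat\beta_1$, which we have just bounded, and let $Z$ be the centered part. Write $\mu_\ell$ for the vector used by machine $\ell$.

Uniformly in $\ell$, the kernel $H$ differs by $o(1)$ in mean square from $H_0=(2\theta)^{-1}\mu_\ell^\top\tilde X\psi(\epsilon-\epsilon')$. A second-order U-statistic has variance at most $2/n'$ times the second moment of its kernel. The Hoeffding decomposition of $H_0$ therefore gives

$$U_\ell-\mathbb EU_\ell=\frac1{n'\theta}\sum_i\mu_\ell^\top X_i\,\bar\psi(\epsilon_i)+\mathrm{rem}_\ell .$$

The remainders are independent and centered, with variance $o(1/n)$. Their average is $o_P(N^{-1/2})$.

The variables $\theta^{-1}\mu_\ell^\top X_i\bar\psi(\epsilon_i)$ are independent and centered, with bounded third moments and variances $v_\ell=\mu_\ell^\top\Sigma\mu_\ell\,\mathbb E\bar\psi(\epsilon)^2/\theta^2$. We have

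$$c\le(\Sigma\mu_\ell)_1^2/\Sigma_{11}\le\mu_\ell^\top\Sigma\mu_\ell\le\Omega_{11}+\eta.$$

With (6.1) and $\mathbb E(2F(\epsilon)-1)^2=1/3$, this gives $c\le v_\ell\le(1+C'\eta)V_*$. The Berry–Esseen theorem applies.

Finally, the inner average in $\hat v_\ell$ is bounded and differs from $\bar\psi(\epsilon_i)$ by $o(1)$ in mean square. By Cauchy–Schwarz and the law of large numbers, $\mathbb E|\hat v_\ell-v_\ell|=o(1)$ uniformly in $\ell$. This proves the claims on $\hat\sigma$, after enlarging $C'$. ∎

### 6.2 Proof of Theorem 5.1

Let $s_0$ be a large constant, fixed below. If $s\le s_0$, Lemma 5.2 with $S=R=\emptyset$ gives a column $j$ with $\mathrm{TV}(P_\emptyset,P_{\{j\}})\le\sqrt{2e^3c_0}<0.6$. Hence $u\ge1/2$, which suffices. Assume from now on that $s>s_0$.

**The prior.** Put $t_*=\lfloor d/2\rfloor$. Draw $t$ uniformly from $\{0,\dots,t_*-1\}$, and then a uniform set $R$ of size $t$. For $\lambda\in[s/4,s/2]$, include each column outside $R$ in $S$ independently with probability $\pi=\lambda/(d-t)$. Let $K=|S|$, and let $\mathbb P_\lambda$ be the law of $(R,O)$. For any event $\mathcal A$ determined by $(R,O)$,

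$$\frac{d}{d\lambda}\mathbb P_\lambda(\mathcal A)=\mathbb E\Big[\mathbb 1_{\mathcal A}\frac{K-\lambda}{\lambda(1-\pi)}\Big].\tag{6.8}$$

We will subtract from $K-\lambda$ a variable with conditional mean zero, and show that what remains is small.

**Summation by parts.** Fix $R$, and let $f_S$ be the density of $P_S$ with respect to $P_\emptyset$. The product $f_S\phi_j(S)$ is the harmonic mean of $f_S$ and $f_{S\triangle\{j\}}$, so it does not depend on $\xi_j$. Summing over $\xi_j$ gives, for any bounded $G(S,O)$,

$$\mathbb E[(\xi_j-\pi)\phi_jG]=\pi\,\mathbb E[\mathbb 1\{j\notin S\}\,\phi_j\nabla_jG].\tag{6.9}$$

Let $M=\sum_{j\notin R}(\xi_j-\pi)\phi_j$. Taking $G$ to depend only on $O$ shows that $\mathbb E[M\mid R,O]=0$. So (6.8) implies

$$\Big|\frac d{d\lambda}\mathbb P_\lambda(\mathcal A)\Big|\le\frac2\lambda\big\{\mathbb E(K-\lambda-M)^2\big\}^{1/2}.\tag{6.10}$$

For $j\notin S\cup R$ we have $\phi_j(S\cup\{j\})=2-\phi_j(S)$. Therefore

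$$\nabla_jM=2-\phi_j+2\pi(\phi_j-1)+\sum_{i\notin R,\ i\ne j}(\xi_i-\pi)\nabla_j\phi_i .$$

Given $R$, the variance of $K$ is $\pi\,\mathbb E\sum_{j\notin S\cup R}1$. Apply (6.9) with $G=K-\lambda$ and with $G=M$, and expand the square:

$$\mathbb E(K-\lambda-M)^2=\mathbb E\,\pi\!\!\sum_{j\notin S\cup R}\!\Big\{1-\phi_j^2+2\pi\phi_j(\phi_j-1)+\phi_j\!\!\sum_{i\notin R,\ i\ne j}\!\!(\xi_i-\pi)\nabla_j\phi_i\Big\}.\tag{6.11}$$

**The single-column terms.** We have

$$1-\phi_j^2\le2(1-\phi_j)=(1-r_j)+\frac{(1-r_j)^2}{1+r_j}\le(1-r_j)+2(\sqrt{r_j}-1)^2 .$$

Since $\mathbb E_Sr_j=1$ and $\pi\le s/d$, Lemma 5.2 bounds the contribution of $1-\phi_j^2$ to (6.11) by $Cs\varepsilon$. The terms $2\pi\phi_j(\phi_j-1)$ contribute at most $Cs^2/d\le C$.

**The interaction term.** Given $t$ and $K$, choose $i$ uniformly in $S$, and then $j$ uniformly outside $S\cup R\cup\{i\}$. Let $I_1(t,K)$ be the resulting mean of $|\nabla_j\phi_i|$. Define $I_0(t,K)$ in the same way, with $i$ uniform outside $S\cup R$. Set these to zero when no such choice exists. The last term of (6.11) is at most

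$$2\lambda\,\mathbb E\big[K\,I_1(t,K)+\lambda\, I_0(t,K)\big].\tag{6.12}$$

The event $K>d/4$ contributes at most $C\lambda\,\mathbb E[(K+\lambda)K]/d\le Cs^3/d\le C$.

Fix a value $K\le d/4$. The configurations for all $t$ can be generated together. Choose $S$, then $i$, then a uniform sequence of distinct columns $j_1,\dots,j_{t_*}$ outside $S\cup\{i\}$. For each $t$, take $R=\{j_1,\dots,j_t\}$ and $j=j_{t+1}$.

The expectation on the right side of Lemma 5.3 is a squared Hellinger distance, so it is symmetric in the two sets $S\setminus\{i\}$ and $S\cup\{i\}$. Given $S\setminus\{i\}$ and the whole sequence, $i$ is uniform over at least $d/4$ columns. By Lemma 5.2, the average of this squared distance is at most $C\varepsilon$. Lemma 5.3 and Cauchy–Schwarz now give

$$\frac1{t_*}\sum_{t<t_*}\big\{I_0(t,K)+I_1(t,K)\big\}\le C\sqrt{m\varepsilon/d}.\tag{6.13}$$

The law of $K$ depends on $t$, but it has a common majorant. With $\bar\lambda=\lambda/(1-2\lambda/d)\le\lambda+1$,

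$$\mathbb P(K=x\mid t)\le e^{-\lambda}\frac{\lambda^x}{x!}(1-\pi)^{-x}\le e\cdot e^{-\bar\lambda}\frac{\bar\lambda^x}{x!}.$$

We may therefore sum (6.13) against this Poisson law. As $d\ge s^3m$, (6.12) is at most

$$C+Cs^2\sqrt{m\varepsilon/d}\le C(1+\sqrt{s\varepsilon}).$$

**Conclusion.** We have shown that $\mathbb E(K-\lambda-M)^2\le C(1+s\varepsilon)$. Put $w=c_1\min\{s,\sqrt{s/\varepsilon}\}$. If $c_1\le1/4$ is small enough, integrating (6.10) gives

$$\mathrm{TV}(\mathbb P_{s/4},\mathbb P_{s/4+w})\le0.1.$$

Choose $s_0$ large and $c_0$ small so that $w\ge40\sqrt s$. By Chebyshev's inequality, under either prior $|K-\lambda|\le w/4$, and hence $K\le s$, with probability at least $0.99$. If $u<w/4$, the protocol's estimate is within less than $w/2$ of $\lambda$ with probability at least $0.79$ under both priors. This forces a total variation distance of at least $0.58$, a contradiction. ∎

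### 6.3 Proofs of Theorems 3.3 and 3.5 and Corollary 3.4

The upper bounds follow from Theorem 3.2. The lower bound $cN^{-1/2}$ follows by comparing $\beta^*=0$ with $\beta^*=N^{-1/2}e_1$ under standard Gaussian design and noise.

**A regression model that encodes the count.** Let $X_1,Y,\zeta_2,\dots,\zeta_p$ be independent standard normal variables, where subscripts now denote coordinates. Put $V=(X_1+Y)/\sqrt2$. For $S\subset\{2,\dots,p\}$ of size $K\le s-1$, set

$$X_j=\delta\,\mathbb 1\{j\in S\}V+\zeta_j,\qquad \delta^2=\frac{\alpha^2}{100\,nL},\qquad 0<\alpha\le L .$$

Completing the square in the joint density shows that $Y$ given $X$ is normal, with variance $2/(2+K\delta^2)$ and mean $X^\top\beta^*$, where

$$\beta_1^*=-\frac{K\delta^2}{2+K\delta^2},\qquad \beta_j^*=\frac{\sqrt2\,\delta\,\mathbb 1\{j\in S\}}{2+K\delta^2}\quad(j\ge2).$$

The eigenvalues of $\Sigma$ lie between $(1-\delta\sqrt s)^2$ and $(1+\delta\sqrt s)^2$, and $s\delta^2\to0$. So Assumption 3.1 holds for large $n$. The derivative of $\beta_1^*$ in $K$ has absolute value at least $\delta^2/3$. An estimate of $\beta_1^*$ with error $r$ thus yields an estimate of $K$ with error at most $3r/\delta^2$.

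**Reduction to Section 5.** The law of $(X_1,Y)$ does not depend on $S$, so we may treat all its observed values as public coins. Given them, the other $d=p-1$ columns on machine $\ell$ are independent, with laws $N(\delta\xi_jV_\ell,I_n)$. Here $V_\ell\in\mathbb R^n$ collects that machine's values of $V$. With probability $1-o(1)$, $\|V_\ell\|_2^2\le4n$ for all $\ell$. Outside this event, replace both laws by the null law.

On this event, the log likelihood ratio of a column has law $N(\pm a^2/2,a^2)$ under the two hypotheses, where $a=\delta\|V_\ell\|_2\le\alpha/(5\sqrt L)$. It leaves $[-\alpha,\alpha]$ with the same probability under both, and this probability is at most $2p^{-8}$. Condition both laws on its staying in that interval. The likelihood ratio is unchanged, and the law of all the data moves by $o(1)$ in total variation. We are now in the setting of Section 5.

**Theorem 3.3.** Take $\alpha^2=c_0\min\{1,d/T\}$, so that $\varepsilon=c_0\min\{T/d,1\}$. Theorem 5.1, with $s-1$ in place of $s$, gives

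$$\mathfrak R(T)\ge c\,\delta^2\min\{s,\sqrt{s/\varepsilon}\}\ge cB(T)/L .$$

**Theorem 3.5.** Take $\alpha=\nu L/4$. By Lemma 5.2, any set of size less than $s$ can be enlarged by one column so that the squared Hellinger distance between the transcript laws is at most

$$CL^2p^{3\nu/4}\,T/p=o(s^{-2}).$$

Starting from $\emptyset$, we reach a set of size $s-1$ whose transcript law is within $o(1)$ of $P_\emptyset$ in total variation. The two values of $\beta_1^*$ differ by at least $c\nu^2sL/n$, which proves the lower bound.

**Corollary 3.4.** We have $T_*\ge m$ and $B(L^{12}T_*)\le L^{-6}N^{-1/2}$. So part (i) follows from Theorem 3.2(ii). In part (ii), Theorem 3.3 forces $B(T)=O(LN^{-1/2})$, while $s/n$ is of larger order. One of the other two terms in the minimum must therefore be $O(LN^{-1/2})$. This gives $T\gtrsim T_*/L^2$. ∎

## 7 Conclusion and Discussion

Averaging scalars is rate-optimal for budgets up to about $p/s$ bits. Above that budget, the optimal use of communication is to sample the remaining bias rather than to estimate the whole regression vector. Robustness to heavy tails does not change the rate: the lower bounds use Gaussian noise, while the protocols need no moments.

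The results have four limitations. The bounds in Theorem 3.3 differ by a factor $L^{13/2}$, which we have not optimized. The lower bound uses $p\ge s^3m$. The protocols use the values of $s$ and $C_0$ and, as usual in the blackboard model, pay once for a broadcast. Finally, the multilevel recursion needs $s$ below $\sqrt n$, and we do not know the rate for larger $s$.

## A Proof of Results in Section 4

### A.1 Proof of Propositions 4.1 and 4.2

Write $\lambda=C_2\sqrt{L/n}$ and $\Delta=a-\beta^*$. The function $t\mapsto\mathbb E(|\epsilon-\epsilon'-t|-|\epsilon-\epsilon'|)$ is even with second derivative $2g$, so it is at least $g(0)t^2-C|t|^3$. The population excess loss is therefore at least $c\|\Delta\|_2^2$ for small $\|\Delta\|_2$. Put $\varrho=4s\lambda/c=o(1)$.

Let $E$ be the supremum, over $\|\Delta\|_1\le\varrho$, of the absolute centered empirical excess loss. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb Ee^{uE}\le2p\,e^{Cu^2\varrho^2/n}$ for all $u>0$. Hence $E\le\lambda\varrho/2$ w.h.p. when $C_2$ is large.

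On this event and this ball, the penalized objective exceeds its value at $\beta^*$ by at least

$$c\|\Delta\|_2^2-\lambda\varrho/2+\lambda\big(\|\Delta\|_1-2\sqrt s\|\Delta\|_2\big).$$

When $\|\Delta\|_1=\varrho$, this is at least $\lambda\varrho/2-s\lambda^2/c>0$. By convexity, every minimizer lies in the ball. There the penalty changes by at most $\lambda\varrho$, so a minimizer has $c\|\Delta\|_2^2\le3\lambda\varrho/2$. This proves Proposition 4.1.

The function $t\mapsto\mathbb E\psi'(\epsilon-\epsilon'+t)$ is even with bounded second derivative. So $\mathbb E[\vartheta\mid a]=\theta+O(\|a-\beta^*\|_2^2)$, and Hoeffding's inequality gives Proposition 4.2. ∎

### A.2 Proof of Proposition 4.3

Let $\mathsf S(\cdot,\lambda)$ denote soft thresholding. Put $\tau=1/C_0$, $A=I-\tau\Sigma$ and $\kappa=1-C_0^{-2}$, so that $\|A\|_2\le\kappa$. Set $\lambda=C_3\sqrt{L/n_1}$. Each occurrence of $\hat\Sigma$ below uses a fresh batch, spread evenly over the machines involved. For a fixed $v$ and a batch of size $n_2\ge L$, Bernstein's inequality gives

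$$\|(\hat\Sigma-\Sigma)v\|_\infty\le C\|v\|_2\sqrt{L/n_2}\tag{A.1}$$

with probability at least $1-p^{-10}$. All batches below have size at least $L$ for large $n$.

Let $x^\circ$ minimize $\frac12x^\top\Sigma x-e_j^\top x+\lambda\|x\|_1$. Its optimality conditions give

$$x^\circ=\mathsf S(Ax^\circ+\tau e_j,\tau\lambda),\qquad \|e_j-\Sigma x^\circ\|_\infty\le\lambda,\qquad x^{\circ\top}\Sigma x^\circ\le e_j^\top x^\circ.$$

By Cauchy–Schwarz, the last inequality implies $x^{\circ\top}\Sigma x^\circ\le\Omega_{jj}$.

**First phase.** Split half of the data into $t_1+1$ equal batches, where $t_1$ is a constant. Starting from $x_0=0$, perform $t_1$ iterations of

$$x_{t+1}=\mathsf S\big(x_t+\tau(e_j-\hat\Sigma x_t),\tau\lambda\big).$$

If $\|z\|_\infty\le\lambda'/2$, then $\mathsf S(y+z,\lambda')-\mathsf S(y,\lambda')$ vanishes wherever $|y_i|\le\lambda'/2$. Its Euclidean norm is thus at most $2\|z\|_\infty\|y\|_2/\lambda'$. With (A.1), induction shows that for large $C_3$ the iterates stay bounded and

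$$\|x_{t+1}-x^\circ\|_2\le\kappa\|x_t-x^\circ\|_2+C\sqrt{t_1}/C_3,$$

where $C$ depends only on $C_0$. Given $\eta'\le1/C_0$, choose $t_1$ and then $C_3$ so that $x=x_{t_1}$ satisfies $\|x-x^\circ\|_2\le\eta'$.

**Second phase.** Set $h_0=\mathsf S(e_j-\hat\Sigma x,2\lambda)$. The argument of $\mathsf S$ is $\Sigma(x^\circ-x)$ plus a vector of sup-norm at most $2\lambda$. Therefore

$$\|h_0\|_2\le C_0\eta'\le1,\qquad \|h_0-(e_j-\Sigma x)\|_\infty\le3\lambda.$$

Let $t_2$ be the least integer with $\kappa^{t_2}\le1/n_1$. For $0\le t<t_2$, use a fraction $1/(4(t+1)^2)$ of the data to form

$$h_{t+1}=\mathsf S(h_t-\tau\hat\Sigma h_t,\lambda_t),\qquad\lambda_t=(t+1)\kappa^t\lambda .$$

If $\|h_t\|_2\le\kappa^t\|h_0\|_2$, then by (A.1) the sampling error is at most $\lambda_t$ in each coordinate. It follows that $|h_{t+1}|\le|Ah_t|$ coordinatewise, which continues the induction, and that $\|h_{t+1}-Ah_t\|_\infty\le2\lambda_t$.

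Output $\mu=x+\tau\sum_{t<t_2}h_t$. Since $\tau\Sigma h_t=h_t-Ah_t$, telescoping gives

$$\|\Sigma\mu-e_j\|_\infty\le3\lambda+\kappa^{t_2}+2\sum_t\lambda_t\le C\lambda .$$

Moreover, $\|\mu-x^\circ\|_2\le(1+C_0^2)\eta'$. Taking $\eta'$ small gives $\mu^\top\Sigma\mu\le\Omega_{jj}+\eta$. ∎

## B Proof of Lemmas in Section 5

Given the public coins, the probability of a transcript is a product of $m$ factors, each depending on one player's data. The players' data are therefore independent given $O$. Put $U_{\ell j}=\Lambda_\ell(Z_{\ell j})^{1-2\xi_j}\in[e^{-\alpha},e^\alpha]$. Then

$$r_j(S)=\prod_{\ell=1}^m\mathbb E_S[U_{\ell j}\mid O].\tag{B.1}$$

### B.1 Proof of Lemma 5.2

Let $w_{\ell j}=\mathbb E_S[U_{\ell j}\mid O]$, which has mean one. By (B.1) and the inequality $w-1-\log w\le(w-1)^2/w$,

$$\mathbb E_S(\sqrt{r_j}-1)^2\le-\mathbb E_S\log r_j=\sum_\ell\mathbb E_S(w_{\ell j}-1-\log w_{\ell j})\le e^\alpha\sum_\ell\mathbb E_S(w_{\ell j}-1)^2 .$$

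Condition on the public coins and the revealed columns. The array $U-1=(U_{\ell j}-1)_{\ell\le m,\,j\notin S\cup R}$ has independent centered entries. By Hoeffding's lemma it is sub-Gaussian with parameter $\sigma=\sinh\alpha\le\alpha e^\alpha$. For any event $\mathcal E$ and any array $v$, Jensen's inequality gives

$$\langle v,\mathbb E[U-1\mid\mathcal E]\rangle\le\sigma^2\|v\|_2^2/2+\log(1/\mathbb P(\mathcal E)).$$

Optimizing over $v$ yields $\|\mathbb E[U-1\mid\mathcal E]\|_2^2\le2\sigma^2\log(1/\mathbb P(\mathcal E))$. Apply this to each transcript and average. The transcript has entropy at most $T$, so $\sum_{\ell,j}\mathbb E_S(w_{\ell j}-1)^2\le2\sigma^2T$. ∎

### B.2 Proof of Lemma 5.3

All expectations are under $S$. Let $O_t$ be the observation with $t$ revealed columns, and write

$$w_{\ell t}=\mathbb E[U_{\ell i}\mid O_t],\quad r_t=\prod_\ell w_{\ell t},\quad v_t=\sum_\ell\operatorname{Var}(w_{\ell,t+1}\mid O_t),\quad x_t=1+|\log r_t| .$$

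Thus $r_t=r_i^t(S)$. Each $w_{\ell t}$ is a martingale in $t$ with values in $[1/e,e]$, so $x_t\le2m$.

**The interaction is controlled by $v_t$.** Put $j=j_{t+1}$. Conditional independence gives

$$y_t:=\nabla_j\log r_i^t=\sum_\ell\log\frac{\mathbb E[U_{\ell i}U_{\ell j}\mid O_t]}{\mathbb E[U_{\ell i}\mid O_t]\,\mathbb E[U_{\ell j}\mid O_t]} .$$

The variable $U_{\ell j}$ is determined by $O_{t+1}$. Hence

$$|y_t|\le e^2\sum_\ell|\operatorname{Cov}(w_{\ell,t+1},U_{\ell j}\mid O_t)|\le C\sqrt{mv_t}.$$

The function $z\mapsto2e^z/(1+e^z)$ takes values in $(0,2)$ and has derivative at most $2e^{-|z|}$. Considering $|y_t|\le x_t/2$ and $|y_t|>x_t/2$ separately, and then using $x_t\le2m$, we get

$$(\nabla_j\phi_i^t)^2\le C\min\{1,y_t^2/x_t^2\}\le Cm\min\{1/x_t,\ v_t/x_t^2\}.\tag{B.2}$$

**A potential function.** For $0<u\le1/2$ and $z\in[e^{-2},e^2]$, we have $z^u\le1+u(z-1)-cu(z-1)^2$. Given $O_t$, the variable $w_{\ell,t+1}$ depends only on $Z_{\ell j}$. The ratios $w_{\ell,t+1}/w_{\ell t}$ are therefore conditionally independent with mean one, and

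$$\mathbb E[r_{t+1}^u\mid O_t]\le r_t^u\,e^{-cuv_t}.$$

Define $\Gamma(r)=\int_0^{1/2}r^u\,du$. For $u\in[1/(4x_t),1/(2x_t)]$ we have $r_t^u\ge e^{-1/2}$. It follows that

$$\Gamma(r_t)-\mathbb E[\Gamma(r_{t+1})\mid O_t]\ge\int_0^{1/2}r_t^u(1-e^{-cuv_t})\,du\ge c\min\{1/x_t,\ v_t/x_t^2\}.$$

Combine this with (B.2) and sum over $t$. Since $\mathbb Er_0^u\le1$, the left side of the lemma is at most

$$Cm\int_0^{1/2}\big(1-\mathbb Er_{t_*}^u\big)\,du.$$

Finally, for any likelihood ratio $r$,

$$1-\mathbb Er^u\le2-\mathbb E(r^u+r^{1-u})\le2-2\mathbb E\sqrt r=\mathbb E(\sqrt r-1)^2 .\qquad∎$$
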